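\documentclass{article}
\usepackage[round,comma]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\tfrac12}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\wg}{\tilde g}
\newcommand{\Qi}{Q_{1:t}^{-1}}

\begin{document}

\title{A Short Proof of the Unified Regret Bound for\\
Dual Averaging and Mirror Descent with Implicit Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the regret bound of \citet{mcmahan10} for
follow-the-regularized-leader with implicit updates, a composite term,
and quadratic regularizers with arbitrary centers. On each round, the
curvature accumulated so far and the new regularizer together dominate
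one quadratic, centered at a weighted average of their centers. With
this observation the whole bound, including its cross term and the
gain from implicit updates, comes from one chain of inequalities. The
proof needs no auxiliary regret lemma, convex conjugate, or matrix
inequality.

The argument also shows that three hypotheses can be dropped, and it
turns the second inequality of the theorem into an identity with an
explicit gain.
\end{abstract}

{\small\noindent\textbf{Keywords:} online convex optimization, implicit
updates, dual averaging, mirror descent, regret bounds}

\section{Introduction}

In online convex optimization, a learner commits to a point
$x_t\in\R^n$ and then pays $f_t(x_t)$ for a convex function $f_t$ that it
did not know beforehand. After $T$ rounds it is compared with a fixed
point $u$ through
\[
  \Regret=\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big).
\]
The main theorem of \citet[Theorem~2]{mcmahan10} bounds this quantity
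for a follow-the-regularized-leader (FTRL) update that includes
implicit versions of three algorithms:
\begin{itemize}
\item regularized dual averaging (RDA), due to \citet{xiao10};
\item FTRL-Proximal, due to \citet{ms10};
\item composite-objective mirror descent, due to \citet{duchi10}.
\end{itemize}
Besides the usual squared gradient norms, the bound contains a gain for
optimizing the current loss exactly, and a cross term for centering the
new regularizer away from $x_t$.

The original proof applies the Strong FTRL Lemma to surrogate losses
and corrects for their error at $x_t$. It then puts the objective in a
normal form and bounds its one-round decrease by comparing three
minimization problems (Lemmas~9--11 there). This leaves two unwanted
terms, which are removed by an inequality between matrix inverses and a
summation by parts.

Our proof, in Section~\ref{sec:analysis}, takes about half a page. We
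evaluate everything added on round $t$ at the \emph{next} point
$x_{t+1}$. The composite term then appears with a favorable sign and can
be discarded. The new regularizer also has a favorable sign, but we
keep it and merge it with the curvature of the previous objective. What
remains is $f_t$ plus a single quadratic, with a center $c_t$. The cross
term is the inner product of the gradient with $x_t-c_t$, and the gain
is a square. Neither unwanted term arises.

\paragraph{Relation to Earlier Analyses}
Several later works have streamlined parts of this theory.
\citet{mcmahan17} combines the Strong FTRL Lemma with a stability lemma.
His two general bounds allow non-quadratic regularizers, but contain
neither the gain nor the cross term. \citet{joulani17} use a regret
decomposition and a bound on the regret of the next iterates, stated
with generalized Bregman divergences. Implicit mirror descent was
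studied by \citet{kulis10}, and \citet{song18} give a short analysis of
it with a one-step gain. That analysis does not cover dual averaging.

The closest work is that of \citet{chen23}. Their Theorem~3.1 starts
from the FTRL equality of \citet[Lemma~7.1]{orabona19} and expresses the
gain through Fenchel conjugates. Their Lemma~4.1 then translates back
to a primal inequality. That inequality is essentially the sum over $t$
of our line~\eqref{eq:step}, with the new regularizer discarded. We
reach this line directly, without passing to the dual and back, and
the retained regularizer gives the full theorem in three more lines.

The individual ingredients are classical. Telescoping optimal values
underlies be-the-leader arguments \citep{kalai05} and the FTRL analyses
above. Combining quadratic lower bounds by averaging their centers is
the device behind the estimate sequences of
\citet[Section~2.2]{nesterov04}. For scalar learning rates and a fixed
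center, $c_t$ is the shrunken iterate in \citet[Section~3.1]{chen23},
which is related to the stabilization of \citet{fang20}. Our
contribution is to use this averaging in place of the one-round
analysis of \citet{mcmahan10}, for matrix weights, arbitrary centers and
a composite term.

\section{Algorithms and Regret Bounds}

We abbreviate $a_1+\dots+a_t$ by $a_{1:t}$, for scalars, vectors,
matrices and functions alike. Empty sums are zero.

\subsection{The Implicit Composite Update}

Fix a convex function $\Psi\ge0$, weights $\alpha_t\ge0$, and regularizers
\[
  R_t(x)=\h(x-y_t)^\top Q_t(x-y_t),
\]
where $y_t\in\R^n$, each $Q_t$ is symmetric positive semidefinite, and
$Q_1$ is positive definite. The algorithm of \citet{mcmahan10} plays
\begin{equation}\label{eq:update}
  x_{t+1}=\argmin_x\; g'_{1:t-1}\cdot x+f_t(x)+\alpha_{1:t}\Psi(x)+R_{1:t}(x).
\end{equation}
By definition, the vector $g'_t$ that it stores is a subgradient
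certifying this minimum:\footnote{The weight $\alpha_{1:t}$ is missing
where this condition is printed in \citet{mcmahan10}. It is dictated
by Eq.~\eqref{eq:update}, and the proof there uses it.}
\begin{equation}\label{eq:opt}
  g'_{1:t}+\phi_t+\nabla R_{1:t}(x_{t+1})=0,\qquad
  g'_t\in\partial f_t(x_{t+1}),\quad
  \phi_t\in\partial(\alpha_{1:t}\Psi)(x_{t+1}).
\end{equation}
RDA is the case $y_t=0$, and FTRL-Proximal is the case $y_t=x_t$. Mirror
descent is obtained in Section~\ref{sec:prox}.

\subsection{Summary of Regret Bounds}

We first state the consequences for scalar learning rates $Q_t=\sigma_tI$.

\begin{corollary}\label{cor:main}
Let $\F$ be a closed convex set of diameter $D>0$ containing $x_1=0$, let
$\Psi$ be its indicator function, and let $\alpha_t=1$. Suppose that each
$f_t$ has a subgradient of norm at most $G$ at every point of $\F$, where
$G>0$, and let $u\in\F$. With $\sigma_{1:t}=G\sqrt{2t}/D$, FTRL-Proximal
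and implicit mirror descent satisfy
\[ \Regret\le DG\sqrt{2T}. \]
If $\|u\|\le D/2$, then RDA with $\sigma_{1:t}=2G\sqrt{2t}/D$ satisfies
\[ \Regret\le \h DG\sqrt{2T}. \]
\end{corollary}

This is Corollary~1 of \citet{mcmahan10} without its additive
$O(\log T)$ term for RDA. That term is removed by the familiar shift of
the learning rate by one round; see \citet[Theorem~1]{mcmahan17}.

For the general result, define the averaged center
\begin{equation}\label{eq:center}
  c_t=\Qi\big(Q_{1:t-1}x_t+Q_ty_t\big)=x_t+\Qi Q_t(y_t-x_t).
\end{equation}
Write $\|v\|_t^2=v^\top Q_{1:t}v$, and take a proximal step from $c_t$:
\begin{equation}\label{eq:prox}
  P_t(x)=f_t(x)+\h\|x-c_t\|_t^2,\qquad
  z_t=\argmin_x P_t(x),\qquad
  \wg_t=Q_{1:t}(c_t-z_t).
\end{equation}
Linearizing $f_t$ with $g_t\in\partial f_t(x_t)$ would give the point
$\bar z_t=c_t-\Qi g_t$ instead. Round $t$ is called \emph{non-trivial} if
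$P_t(z_t)<P_t(\bar z_t)$. Up to a constant, $P_t$ is the function
$\tilde h_2$ in the proof of Lemma~11 of \citet{mcmahan10}, so both
$\wg_t$ and the notion of non-triviality agree with the original ones.

\begin{theorem}\label{thm:main}
Run the algorithm of Eqs.~\eqref{eq:update}--\eqref{eq:opt} on convex
losses $f_t$, from any $x_1$. For every $u\in\R^n$ and all
$g_t\in\partial f_t(x_t)$,
\begin{equation}\label{eq:bound}
  \Regret\le R_{1:T}(u)+\alpha_{1:T}\Psi(u)+\sum_{t=1}^T B_t,
\end{equation}
where
\begin{align}
  B_t&=(g_t-\h\wg_t)^\top\Qi\wg_t-g_t^\top\Qi Q_t(y_t-x_t)
       \label{eq:B1}\\
     &=\h\big\|Q_{1:t}^{-1/2}g_t\big\|^2-\delta_t-g_t^\top\Qi Q_t(y_t-x_t)
       \label{eq:B2}
\end{align}
and $\delta_t=\h\|Q_{1:t}^{-1/2}(g_t-\wg_t)\|^2\ge0$. Moreover:
\begin{enumerate}[A.]
\item We have $\wg_t\in\partial f_t(z_t)$. If all the weights $\alpha_t$
  vanish, then $\wg_t=g'_t\in\partial f_t(x_{t+1})$.
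\item We have $\delta_t>0$ if and only if round $t$ is non-trivial.
\item If $x_1$ minimizes $\Psi$ and the $\alpha_t$ are non-increasing,
  then the regret measured on the losses $f_t+\alpha_t\Psi$ is at most
  $R_{1:T}(u)+B_{1:T}$.
\end{enumerate}
\end{theorem}

Equations~\eqref{eq:B1} and~\eqref{eq:B2} give the two bounds of the
original theorem,\footnote{The original prints $\delta_{1:t}$ where we
subtract $\delta_t$ on each round, and asks only that the gains be
non-negative. If that expression is read literally as part of the
summand, use the gains $\delta_t/(T-t+1)$.} and parts A--C are claims
that accompany it. One further accompanying remark needs a correction,
given at the end of Section~\ref{sec:analysis}. The original assumes
throughout that $x_1=0$, that $0\in\partial\Psi(0)$, and that the
$\alpha_t$ are non-increasing. Assumptions of this kind enter only in
part~C.

\subsection{Notation and Technical Background}

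The norm $\|\cdot\|$ is Euclidean. Convex functions are proper and
closed, with values in $\R\cup\{\infty\}$, and $0\cdot\infty=0$. The
indicator $I_\F$ is $0$ on $\F$ and $\infty$ elsewhere. We assume that
all $f_t(u)$ and $\alpha_{1:T}\Psi(u)$ are finite, since otherwise there
is nothing to prove.

Two textbook facts make the definitions above meaningful. First, if $f$
is convex and $q$ is a quadratic with positive definite Hessian, then
$f+q$ has a unique minimizer $z$, characterized by
$-\nabla q(z)\in\partial f(z)$. This is Theorem~31.5 of
\citet{rockafellar70} after a linear change of variables. In particular,
\begin{equation}\label{eq:char}
  z=z_t\quad\Longleftrightarrow\quad Q_{1:t}(c_t-z)\in\partial f_t(z).
\end{equation}
Second, the subdifferential of a sum of convex functions is the sum of
their subdifferentials if the relative interiors of their domains meet
\citep[Theorem~23.8]{rockafellar70}. So the vectors in
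Eq.~\eqref{eq:opt} exist, for example, whenever $f_t$ is finite-valued.
Our results hold for every run of the algorithm, that is, for all
sequences satisfying Eq.~\eqref{eq:opt}.

\section{The Leader Takes a Proximal Step}\label{sec:prox}

Without a composite term, the step in Eq.~\eqref{eq:prox} is the
algorithm itself. This explains the choice of $c_t$. We use it only for
part~A and for mirror descent; the proof of Eq.~\eqref{eq:bound} does
not depend on it.

\begin{theorem}\label{thm:prox}
Let all $\alpha_t=0$. Then Eq.~\eqref{eq:opt} holds for every $t$ if and
only if $x_{t+1}=z_t$ and $g'_t=\wg_t$ for every $t$.
\end{theorem}

\begin{proof}
Here $\phi_t=0$. The vector $g'_{1:t}+\nabla R_{1:t}(x_{t+1})$ is zero for
$t=0$, and its increment on round $t$ is
\[
  g'_t+Q_{1:t-1}(x_{t+1}-x_t)+Q_t(x_{t+1}-y_t)=g'_t-Q_{1:t}(c_t-x_{t+1}).
\]
So Eq.~\eqref{eq:opt} holds for every $t$ exactly when
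$g'_t=Q_{1:t}(c_t-x_{t+1})\in\partial f_t(x_{t+1})$ for every $t$. Now
apply Eq.~\eqref{eq:char}.
\end{proof}

For $y_t=x_t$ we have $c_t=x_t$. If we move the composite term into the
losses, the algorithm therefore becomes
\[
  x_{t+1}=\argmin_x\; f_t(x)+\alpha_t\Psi(x)+\h\|x-x_t\|_t^2,
\]
which is implicit composite-objective mirror descent. This recovers the
equivalence in Corollary~6 of \citet{mcmahan10}.

\section{Regret Analysis}\label{sec:analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Eqs.~\eqref{eq:bound}--\eqref{eq:B2}]
Define
\[
  h_t(x)=g'_{1:t}\cdot(x-u)+\alpha_{1:t}\Psi(x)+R_{1:t}(x),
\]
so that $h_0=0$. For all $x$,
\begin{align}
  h_t(x)-h_t(x_{t+1})&\ge\h\|x-x_{t+1}\|_t^2 &&(t\ge0),\label{eq:grow}\\
  \h\|x-x_t\|_{t-1}^2+R_t(x)&\ge\h\|x-c_t\|_t^2 &&(t\ge1).\label{eq:merge}
\end{align}
For Eq.~\eqref{eq:grow}, expand the quadratic $R_{1:t}$ around $x_{t+1}$
and bound $\alpha_{1:t}\Psi$ below using its subgradient $\phi_t$. The
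linear terms cancel by Eq.~\eqref{eq:opt}. In Eq.~\eqref{eq:merge}, both
sides have gradient $Q_{1:t}(x-c_t)$. They thus differ by a constant,
and the inequality is clear at $x=c_t$.

Now apply Eq.~\eqref{eq:grow} to $h_{t-1}$ at the point $x_{t+1}$. Since
$g'_t\in\partial f_t(x_{t+1})$, we also have
$f_t(u)+g'_t\cdot(x_{t+1}-u)\ge f_t(x_{t+1})$. Together these give the
first inequality in the chain
\begin{align}
  h_t(x_{t+1})&-h_{t-1}(x_t)+f_t(u)\notag\\
  &\ge f_t(x_{t+1})+\h\|x_{t+1}-x_t\|_{t-1}^2+R_t(x_{t+1})
       +\alpha_t\Psi(x_{t+1})\label{eq:step}\\
  &\ge P_t(x_{t+1})\ \ge\ P_t(z_t)
       \qquad\text{by Eq.~\eqref{eq:merge}, $\Psi\ge0$, and the choice of $z_t$}\notag\\
  &\ge f_t(x_t)+g_t\cdot(z_t-x_t)+\h\|z_t-c_t\|_t^2
       \qquad\text{since $g_t\in\partial f_t(x_t)$}\notag\\
  &= f_t(x_t)-B_t
       \qquad\text{by $z_t=c_t-\Qi\wg_t$ and Eqs.~\eqref{eq:center}, \eqref{eq:B1}.}\notag
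\end{align}
Summing over $t$ and using Eq.~\eqref{eq:grow} once more,
\[
  \Regret-B_{1:T}\le h_T(x_{T+1})\le h_T(u)=R_{1:T}(u)+\alpha_{1:T}\Psi(u).
\]
Expanding the square in $\delta_t$ turns Eq.~\eqref{eq:B2} into
Eq.~\eqref{eq:B1}.
\end{proof}

The only property of $z_t$ used here is $P_t(z_t)\le P_t(x_{t+1})$. The
bounds therefore also hold with the explicit vector
$\wg_t=Q_{1:t}(c_t-x_{t+1})$. That choice needs neither closedness nor an
auxiliary minimization, though it may not be a subgradient of $f_t$.

\begin{proof}[Proof of parts A--C]
Part~A is Eq.~\eqref{eq:char} together with Theorem~\ref{thm:prox}. For
part~B, note that $\delta_t=\h\|\bar z_t-z_t\|_t^2$ and that $z_t$ is the
only minimizer of $P_t$.

For part~C, carry the term $\alpha_t\Psi(x_{t+1})$ from
line~\eqref{eq:step} to the end of the chain. This adds
$\sum_t\alpha_t\Psi(x_{t+1})$ to the left side of Eq.~\eqref{eq:bound}, so
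it suffices to show that this sum is at least $\sum_t\alpha_t\Psi(x_t)$.
The numbers $p_t=\Psi(x_t)-\Psi(x_1)$ are non-negative and $p_1=0$. Hence
\[
  \sum_{t=1}^T\alpha_tp_t=\sum_{t=1}^{T-1}\alpha_{t+1}p_{t+1}
  \le\sum_{t=1}^T\alpha_tp_{t+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
All iterates lie in $\F$, so we can choose $\|g_t\|\le G$. We use
$\sum_{t=1}^Tt^{-1/2}\le2\sqrt T-1$. For FTRL-Proximal the cross term
vanishes, and Theorem~\ref{thm:main} gives
\[
  \Regret\le\frac{\sigma_{1:T}D^2}{2}+\sum_{t=1}^T\frac{G^2}{2\sigma_{1:t}}
  \le DG\sqrt{2T}.
\]
By Theorem~\ref{thm:prox}, mirror descent is the algorithm with
$y_t=x_t$, losses $f_t+I_\F$, and no composite term. As $x_t\in\F$, the
same $g_t$ is a subgradient of $f_t+I_\F$ at $x_t$, and the same bound
follows.

For RDA, $y_1=x_1$ gives $B_1\le G^2/(2\sigma_1)$. For $t\ge2$,
line~\eqref{eq:step} is at least
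\[
  f_t(x_t)+g_t\cdot(x_{t+1}-x_t)+\frac{\sigma_{1:t-1}}{2}\|x_{t+1}-x_t\|^2
  \ge f_t(x_t)-\frac{G^2}{2\sigma_{1:t-1}}.
\]
Summing as before,
\[
  \Regret\le\frac{\sigma_{1:T}D^2}{8}
   +\frac{DG}{4\sqrt2}\Big(1+\sum_{t=1}^{T-1}\frac1{\sqrt t}\Big)
  \le\h DG\sqrt{2T}.\qedhere
\]
\end{proof}

\paragraph{The Size of the Gain}
The discussion after the original theorem describes the gain, when all
$\alpha_t=0$, as half of the decrease in the objective of
Eq.~\eqref{eq:update} from the linearized solution to the exact one.
That quantity is $\h(P_t(\bar z_t)-P_t(z_t))$, and the bound can fail
with it. Take $n=T=1$, $Q_1=1$, $x_1=y_1=u=0$, and $f_1(x)=2(x-1)^2$. Then
$g_1=-4$, $\bar z_1=4$ and $z_1=4/5$, so half the decrease is
$\h(26-0.4)=12.8$. The regret is $0$, whereas the bound would be
$8-12.8<0$.

The calculation in Lemma~11 of \citet{mcmahan10} in fact measures the
decrease after replacing $f_t(x)$ by $\wg_t\cdot x$. That decrease is
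$\h\|\bar z_t-z_t\|_t^2$, which is our $\delta_t$. So
Theorem~\ref{thm:main} proves the remark in this corrected form, with
the whole decrease in place of half of it.

\section{Conclusions and Open Questions}

The unified bound follows from the subgradient inequality and two facts
about quadratics, Eqs.~\eqref{eq:grow} and~\eqref{eq:merge}. The second
reduces every choice of centers to a proximal step from $c_t$, which is
why the three algorithms can be handled by one chain of inequalities.

Like the original theorem, our statement concerns quadratic
regularizers; for general ones see \citet{joulani17} and \citet{chen23}.
The gain $\delta_t$ also remains a comparison between two steps taken
from the same state. The question raised by \citet{mcmahan10}, of
comparing implicit and linearized algorithms along their separate
trajectories, is not addressed by this argument.

\begin{thebibliography}{14}

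\bibitem[Chen and Orabona(2023)]{chen23}
Keyi Chen and Francesco Orabona.
Generalized implicit follow-the-regularized-leader.
In \emph{ICML}, 2023. arXiv:2306.00201.

\bibitem[Duchi et~al.(2010)]{duchi10}
John Duchi, Shai Shalev-Shwartz, Yoram Singer, and Ambuj Tewari.
Composite objective mirror descent.
In \emph{COLT}, 2010.

\bibitem[Fang et~al.(2020)]{fang20}
Huang Fang, Nicholas J.~A. Harvey, Victor~S. Portella, and Michael~P. Friedlander.
Online mirror descent and dual averaging: Keeping pace in the dynamic case.
arXiv:2006.02585, 2020.

\bibitem[Joulani et~al.(2017)]{joulani17}
Pooria Joulani, Andr\'as Gy\"orgy, and Csaba Szepesv\'ari.
A modular analysis of adaptive (non-)convex optimization: Optimism,
composite objectives, and variational bounds.
In \emph{ALT}, 2017. arXiv:1709.02726.

\bibitem[Kalai and Vempala(2005)]{kalai05}
Adam Kalai and Santosh Vempala.
Efficient algorithms for online decision problems.
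\emph{Journal of Computer and System Sciences}, 71(3), 2005.

\bibitem[Kulis and Bartlett(2010)]{kulis10}
Brian Kulis and Peter~L. Bartlett.
Implicit online learning.
In \emph{ICML}, 2010.

\bibitem[McMahan(2010)]{mcmahan10}
H.~Brendan McMahan.
A unified view of regularized dual averaging and mirror descent with
implicit updates.
arXiv:1009.3240, 2010.

\bibitem[McMahan(2017)]{mcmahan17}
H.~Brendan McMahan.
A survey of algorithms and analysis for adaptive online learning.
\emph{Journal of Machine Learning Research}, 18, 2017. arXiv:1403.3465.

\bibitem[McMahan and Streeter(2010)]{ms10}
H.~Brendan McMahan and Matthew Streeter.
Adaptive bound optimization for online convex optimization.
In \emph{COLT}, 2010.

\bibitem[Nesterov(2004)]{nesterov04}
Yurii Nesterov.
\emph{Introductory Lectures on Convex Optimization: A Basic Course}.
Kluwer, 2004.

\bibitem[Orabona(2019)]{orabona19}
Francesco Orabona.
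A modern introduction to online learning.
arXiv:1912.13213, 2019.

\bibitem[Rockafellar(1970)]{rockafellar70}
R.~Tyrrell Rockafellar.
\emph{Convex Analysis}.
Princeton University Press, 1970.

\bibitem[Song et~al.(2018)]{song18}
Chaobing Song, Ji~Liu, Han Liu, Yong Jiang, and Tong Zhang.
Fully implicit online learning.
arXiv:1809.09350, 2018.

\bibitem[Xiao(2010)]{xiao10}
Lin Xiao.
Dual averaging methods for regularized stochastic learning and online
optimization.
\emph{Journal of Machine Learning Research}, 11, 2010.

\end{thebibliography}

\end{document}
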